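# OPTIMAL REGULARITY AND SINGULARITIES OF STATE-CONSTRAINED NEUMANN BOUNDARY CONTROLS ON SMOOTH DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-quadratic elliptic Neumann control problem with two-sided state constraints on the whole domain and without control constraints is studied in every dimension $N\ge2$. The domain and the symmetric elliptic operator are smooth, the bounds are of class $C^{1,1}$, the desired state is in $L^q$ with $q>N$, and a Slater condition holds. It is proved that the optimal control is log-Lipschitz, that the optimal state has a $C^{1,1}$ trace, and that every Lagrange multiplier has a bounded balayage onto the boundary. For $C^{2,\gamma}$ bounds, the control is differentiable outside a possibly empty $C^1$ manifold of dimension $N-2$, on which it has an explicit $s\log s$ singularity. This singularity occurs for suitable constant bounds and an open set of desired states. No assumption is made on the active sets.

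**Key words.** Boundary control, state constraints, optimal regularity, Lagrange multipliers, balayage, free boundary, source representation.

**AMS subject classifications.** 49K20, 49N60, 35R35.

## 1. Introduction

In this paper, we determine the regularity of the solution to the problem

$$(P)\qquad \text{minimize } J(u,y):=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Gamma u^2\,ds$$

subject to the state equation

$$Ay=0\ \text{ in }\Omega,\qquad \partial_n y=u\ \text{ on }\Gamma \tag{1.1}$$

and to the state constraints

$$y_a\le y\le y_b\quad\text{a.e. in }\Omega. \tag{1.2}$$

The operator $A$ is elliptic of second order, $\Omega\subset\mathbb R^N$ is a bounded domain with boundary $\Gamma$, and $\alpha>0$.

Tröltzsch and Yousept [16] point out two difficulties of $(P)$. The Lagrange multipliers are measures, and for $N\ge3$ the classical multiplier theory [4] does not apply, because $L^2$-controls can produce discontinuous states. Their remedy is a Lavrentiev type regularization based on the source representation $u=S^\star v$, where $S$ is the control-to-state map. They also observe that the optimal control $\bar u$ cannot be expected to have this form. This raises the question of how singular $\bar u$ and the multipliers really are.

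Later work has mostly avoided this question. The convergence result of [16] was extended to higher dimensions in [17], and Schiela [14] obtained measure-valued multipliers for problems with discontinuous states. The finite element analysis in [12] restricts (1.2) to an interior subdomain, while [10] changes the norm of the control. Even for $N=2$, the standard regularity of the adjoint state gives only $\bar u\in W^{1-1/p,p}(\Gamma)$ for $p<2$, which does not imply boundedness. The closest regularity theorem that we know is due to Casas, Mateos, and Vexler [5]. They show that optimal *distributed* controls are bounded and belong to $H^1$, for regular bounds that are inactive on $\Gamma$.

We assume that $\Gamma$ and the coefficients are smooth, that $A$ is symmetric, that $y_a,y_b\in C^{1,1}(\bar\Omega)$ and $y_d\in L^q(\Omega)$ with $q>N$, and that a Slater point exists. For every $N\ge2$, we prove the following.

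- The control $\bar u$ has the modulus of continuity $r|\log r|$, and the optimal state has a $C^{1,1}$ trace. Multipliers exist. Each of them is a Carleson measure whose boundary part is a bounded function (Theorem 3.1).
- If the bounds are of class $C^{2,\gamma}$, the points where $\bar u$ is not differentiable form a $C^1$ manifold of dimension $N-2$. At each of them, $\bar u$ has a logarithmic singularity whose coefficient is given by the multiplier (Theorem 4.1).
- Any such point rules out the representation $\bar u=S^\star v$. Such points occur for suitable constant bounds and polynomial $y_d$, so the modulus above is optimal (Corollary 4.1 and Theorem 5.1).

Domains with corners and additional control constraints are not covered.

If $Ay_a\le0\le Ay_b$, the maximum principle reduces $(P)$ to an obstacle problem on $\Gamma$. In general there is no such reduction. The multiplier may have atoms in $\Omega$, and these may accumulate at $\Gamma$ (Remark 3.1).

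Our main idea is to estimate the balayage $\nu$ of the multiplier onto $\Gamma$. Consider the Laplacian in a half-space and only an upper bound. Up to regular terms, the optimality system says that the tangential Laplacian of the state is the harmonic extension of $\nu/\alpha$. This Laplacian is bounded above at contact points, and a maximum principle for the balayage turns this into a bound for $\nu$. With two bounds and $N\ge3$, the active sets are not known in advance to be separated. We overcome this by separating their interior parts first. For the second theorem, we show that the interior contact points perturb an obstacle problem on $\Gamma$ by an error that is summable over all scales.

Several ingredients have precedents. One-sided bounds for second derivatives on the contact set, combined with potential theory, are used for the biharmonic obstacle problem in [3, 8] and in a related way in [5]. The nearest point argument in Lemma 3.2 adapts the proof of Ugaheri's maximum principle [18]. Section 4 uses the theory of the classical obstacle problem [2, 7]. Lemma 4.4 is in the spirit of Monneau's formula [13] and of the projections onto harmonic polynomials in [1].

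Section 2 collects assumptions and known facts. The regularity theorem is proved in Section 3, the singularities are classified in Section 4, and Section 5 contains the example.

## 2. General assumptions and notation

The following hypotheses are in force throughout.

**Assumption 2.1.** The bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, has a $C^\infty$ boundary. The operator

$$Ay=-\sum_{i,j=1}^N D_i(a_{ij}D_jy)+c_0y$$

is uniformly elliptic, its coefficients are in $C^\infty(\bar\Omega)$, and $a_{ij}=a_{ji}$, $c_0\ge0$, $c_0\not\equiv0$. Moreover, $y_a,y_b\in C^{1,1}(\bar\Omega)$ and $y_d\in L^q(\Omega)$ with $N<q<\infty$. There are $u_0\in L^2(\Gamma)$ and $\delta>0$ such that

$$y_a+\delta\le Gu_0\le y_b-\delta\quad\text{a.e. in }\Omega. \tag{2.1}$$

Here $G:L^2(\Gamma)\to H^1(\Omega)$ is the solution operator of (1.1), and $\partial_n$ is the conormal derivative. The operator $S$ is $G$ with range in $L^2(\Omega)$. We write $f(u)=J(u,Gu)$, denote the unique solution of $(P)$ by $\bar u$, and set $\bar y=G\bar u$.

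We put $m=N-1$ and $d(z)=\operatorname{dist}(z,\Gamma)$, and we fix $\gamma\in(0,1-N/q]$. The letters $c,C$ denote positive generic constants.

### 2.1. Standard results

We use the $L^p$ and Schauder theory of elliptic equations freely, see [9, 15]. In particular, for $1<p<\infty$, the operator $G$ is bounded from $L^p(\Gamma)$ to $W^{1,p}(\Omega)$ and from $W^{1-1/p,p}(\Gamma)$ to $W^{2,p}(\Omega)$.

Let $t$ be the distance to $\Gamma$ in the Riemannian metric $(a_{ij})^{-1}$. It is comparable to $d$. For small $t_0$, normal coordinates $(x,t)$ identify $U=\{t\le t_0\}$ with $\Gamma\times[0,t_0]$. In these coordinates,

$$A=-\partial_t^2-\Delta_t+A_1\ \text{ in }U,\qquad \partial_n=-\omega\,\partial_t\ \text{ on }\Gamma. \tag{2.2}$$

Here $\Delta_t$ is the Laplace–Beltrami operator of the level surface $\Gamma_t$, the operator $A_1$ is of first order, and $\omega=\omega(x)$ is smooth and positive. We set

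$$L=\omega^2\Delta_t .$$

Let $E\varphi$ be the solution of $Ay=0$, $y|_\Gamma=\varphi$, and let $K$ be the Poisson kernel, so that $E\varphi(z)=\int_\Gamma K(z,\xi)\varphi(\xi)\,ds$. Then $0\le E1\le1$ and

$$c\,\frac{d(z)}{|z-\xi|^N}\le K(z,\xi)\le C\,\frac{d(z)}{|z-\xi|^N},\qquad |\nabla_\xi K(z,\xi)|\le C\,\frac{K(z,\xi)}{|z-\xi|}. \tag{2.3}$$

These bounds follow from the two-sided estimates for the Green function [6, 11] and the boundary Schauder estimate. They imply

$$\int_{\Gamma\cap B_{2d(z)}(z)}K(z,\xi)\,ds\ge c\qquad\forall z\in\Omega. \tag{2.4}$$

The Dirichlet-to-Neumann map $\Lambda=\partial_nE$ is a self-adjoint classical pseudodifferential operator of order one. Its principal symbol is the square root of that of $-L$. Its inverse $\Lambda^{-1}v=(Gv)|_\Gamma$ has order $-1$. Hence $\Lambda^{-1}$ maps $L^p(\Gamma)$ to $W^{1,p}(\Gamma)$ for $1<p<\infty$. It maps $L^\infty(\Gamma)$ to the Zygmund class, whose elements are log-Lipschitz. For these facts, see [15, Chapters 7, 12, 13].

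### 2.2. Balayage and multipliers

The *balayage* of a finite measure $\mu$ on $\bar\Omega$ is the measure $E^\star\mu$ on $\Gamma$ defined by $\int_\Gamma\varphi\,dE^\star\mu=\int_{\bar\Omega}E\varphi\,d\mu$ for $\varphi\in C(\Gamma)$. Thus

$$E^\star\mu=\mu|_\Gamma+\Big(\int_\Omega K(z,\cdot)\,d\mu(z)\Big)ds .$$

We identify absolutely continuous measures with their densities. For $h\in L^p(\Omega)$, Green's formula gives $E^\star h=-\partial_n\zeta$, where $A\zeta=h$ and $\zeta|_\Gamma=0$. By the trace theorem, $E^\star$ therefore maps $L^p(\Omega)$ continuously *onto* $W^{1-1/p,p}(\Gamma)$. For $p=q$, this space is embedded in $C^{0,\gamma}(\Gamma)$.

We shall prove that $\bar y$ is continuous on $\bar\Omega$. The active sets $\mathcal A_a=\{\bar y=y_a\}$ and $\mathcal A_b=\{\bar y=y_b\}$ are then disjoint compact subsets of $\bar\Omega$.

**Definition 2.1.** Finite measures $\mu_a,\mu_b\ge0$ supported in $\mathcal A_a$ and $\mathcal A_b$, respectively, are *Lagrange multipliers* for $(P)$ if

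$$\alpha(\bar u,v)_{L^2(\Gamma)}+(\bar y-y_d,Gv)_{L^2(\Omega)}+\int_{\bar\Omega}Gv\,d(\mu_b-\mu_a)=0\quad\forall v\in C^\infty(\Gamma). \tag{2.5}$$

This is the usual optimality system with the adjoint state eliminated. Since $Gv=E\Lambda^{-1}v$, it is equivalent to

$$\bar u=-\Lambda^{-1}\sigma,\qquad \alpha\sigma=E^\star\mu_b-E^\star\mu_a+E^\star(\bar y-y_d). \tag{2.6}$$

## 3. Regularity

We first prove two linear estimates. Then we apply them to an auxiliary problem with classical solutions and pass to the limit.

**Lemma 3.1.** *Let $N<p<\infty$, $\sigma\in L^p(\Gamma)$, and $y=-G\Lambda^{-1}\sigma$. There are $\rho,\tilde\rho\in W^{1,p}(U)$, depending linearly on $\sigma$, such that*

$$Ly=E\sigma+\rho,\quad \omega^2\partial_t^2y=-E\sigma+\tilde\rho\ \text{ in }U\setminus\Gamma,\qquad L(y|_\Gamma)=\sigma+\rho\ \text{ on }\Gamma, \tag{3.1}$$

$$\|y\|_{W^{2,p}(\Omega)}+\|y\|_{W^{2,p}(\Gamma)}+\|\rho\|_{W^{1,p}(U)}+\|\tilde\rho\|_{W^{1,p}(U)}\le C_p\|\sigma\|_{L^p(\Gamma)}. \tag{3.2}$$

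*Proof.* By density, we may assume that $\sigma$ is smooth. Put $h=-G\sigma$, so that $\partial_ny=h$ and $\partial_nh=-\sigma$ on $\Gamma$. The mapping properties of $G$ give

$$\|h\|_{W^{1,p}(\Omega)}+\|y\|_{W^{2,p}(\Omega)}\le C\|\sigma\|_{L^p(\Gamma)}.$$

Let $T$ be a smooth vector field on $\bar\Omega$ that equals $-\omega\partial_t$ in $U$. The functions

$$r_1=Ty-h,\qquad r_2=Th+E\sigma$$

vanish on $\Gamma$ and satisfy $Ar_1=[A,T]y$ and $Ar_2=[A,T]h$. The commutator is of second order. Hence the estimates for the Dirichlet problem yield

$$\|r_1\|_{W^{2,p}(\Omega)}\le C\|y\|_{W^{2,p}(\Omega)},\qquad \|r_2\|_{W^{1,p}(\Omega)}\le C\|[A,T]h\|_{W^{-1,p}(\Omega)}\le C\|h\|_{W^{1,p}(\Omega)}.$$

In $U$ we have $\omega^2\partial_t^2y=T^2y=-E\sigma+Tr_1+r_2$. By (2.2) and $Ay=0$, the identities (3.1) hold with $\tilde\rho=Tr_1+r_2$ and $\rho=\omega^2A_1y-\tilde\rho$. The bound in $W^{2,p}(\Gamma)$ follows from the last equation in (3.1). ∎

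**Lemma 3.2** (Maximum principle for the balayage). *Let $\mu\ge0$ have nonempty compact support $\Sigma\subset\Omega$, and let $\theta=E^\star\mu$. Then*

$$\max_\Gamma\theta\le C\max_\Sigma E\theta,$$

*where $C$ depends only on $\Omega$ and $A$.*

*Proof.* Given $\xi\in\Gamma$, choose $z_0\in\Sigma$ nearest to $\xi$. For $z\in\Sigma$ and $\eta\in\Gamma\cap B_{2d(z_0)}(z_0)$,

$$|z-\eta|\le|z-\xi|+|\xi-z_0|+2d(z_0)\le4|z-\xi|.$$

By (2.3), $K(z,\eta)\ge cK(z,\xi)$. Integration with respect to $\mu$ gives $\theta(\eta)\ge c\,\theta(\xi)$ for all these $\eta$. Now (2.4) implies $E\theta(z_0)\ge c\,\theta(\xi)$. ∎

### 3.1. Auxiliary problem

For $0<\varepsilon<t_0$, we keep the constraints on the compact set $\Omega_\varepsilon=\{t\ge\varepsilon\}$ and penalize them on $\Gamma$:

$$(P_\varepsilon)\qquad\begin{cases}\text{minimize } f(u)+\dfrac1{2\varepsilon^N}\displaystyle\int_\Gamma\big[(Gu-y_b)_+^2+(y_a-Gu)_+^2\big]\,ds\\[2mm] \text{over } u\in L^2(\Gamma)\\ \text{subject to } y_a\le Gu\le y_b\ \text{ in }\Omega_\varepsilon.\end{cases}$$

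This problem has a unique solution $u=u_\varepsilon$ with state $y=y_\varepsilon$. We omit the index in this subsection. Admissible controls of $(P)$ are admissible for $(P_\varepsilon)$ and have zero penalty. Hence $f(u)\le f(\bar u)\le f(u_0)$.

The map $G:L^2(\Gamma)\to C(\Omega_\varepsilon)$ is continuous, and $u_0$ is a Slater point. The multiplier rule of convex optimization provides measures $\lambda_a,\lambda_b\ge0$ with supports

$$\Sigma_a\subset\Omega_\varepsilon\cap\{y=y_a\},\qquad\Sigma_b\subset\Omega_\varepsilon\cap\{y=y_b\}$$

and the following property. If we set

$$\beta_a=\varepsilon^{-N}(y_a-y)_+,\qquad\beta_b=\varepsilon^{-N}(y-y_b)_+\ \text{ on }\Gamma,\qquad \mu_i=\lambda_i+\beta_i\,ds,$$

then $(u,y,\mu_a,\mu_b)$ satisfies the identity (2.5) for all $v\in L^2(\Gamma)$. The choice $v=u-u_0$ and (2.1) give

$$\delta\big(\mu_a(\bar\Omega)+\mu_b(\bar\Omega)\big)\le f'(u)(u_0-u)\le C. \tag{3.3}$$

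For $i\in\{a,b\}$, put $\theta_i=E^\star\lambda_i$ and $\nu_i=E^\star\mu_i=\theta_i+\beta_i$. The functions $\theta_i$ are smooth, and

$$\|\nu_i\|_{L^1(\Gamma)}\le C,\qquad0\le\theta_i\le C\varepsilon^{-m}. \tag{3.4}$$

As in (2.6), $y=-G\Lambda^{-1}\sigma$ with $\alpha\sigma=\nu_b-\nu_a+E^\star(y-y_d)$.

If $y$ and its trace are $p$-integrable, then $\sigma\in L^p(\Gamma)$ and hence $y\in W^{2,p}(\Omega)$. Starting from $p=2$, finitely many Sobolev embeddings give $y\in C^1(\bar\Omega)$. Thus $\sigma\in C^{0,\gamma}(\Gamma)$ and $y\in C^{2,\gamma}(\bar\Omega)$, so (3.1) holds pointwise.

**Lemma 3.3.** *For all sufficiently small $\varepsilon$,*

$$M:=1+\max_\Gamma\nu_a+\max_\Gamma\nu_b\le C.$$

*The constant is independent of $\varepsilon$ and is uniform for $y_d$ in bounded subsets of $L^q(\Omega)$.*

*Proof.* Every estimate below also holds with the two bounds interchanged.

The maximum principle gives $\|y\|_{L^\infty(\Omega)}\le C+\varepsilon^NM$. Together with (3.4), this yields

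$$\|E^\star(y-y_d)\|_{L^\infty(\Gamma)}+\|\sigma\|_{L^q(\Gamma)}\le C\big(M^{1-1/q}+\varepsilon^NM\big).$$

Suppose that $y-y_b$ attains its maximum over a level surface $\Gamma_t\subset U$ at $z$. In a chart of $\Gamma_t$, the function $y$ is then touched from above at $z$ by a paraboloid whose slope and opening are controlled by $\|y_b\|_{C^{1,1}}$. Hence $Ly(z)\le C$. Lemma 3.1 with $p=q$ gives

$$E\nu_b(z)\le E\nu_a(z)+C\big(M^{1-1/q}+\varepsilon^NM\big). \tag{3.5}$$

*Step 1: The boundary parts.* If $\beta_b\not\equiv0$, we apply (3.5) at a maximum point of $\beta_b$ on $\Gamma$. Since $\beta_a$ vanishes there,

$$\max\beta_b\le\max\theta_a+C\big(M^{1-1/q}+\varepsilon^NM\big).$$

For small $\varepsilon$, Young's inequality leads to

$$M\le C(1+\max\theta_a+\max\theta_b). \tag{3.6}$$

In particular, $\varepsilon^NM\le C\varepsilon$ by (3.4).

*Step 2: Separation of the interior parts.* On $\Gamma$, let $W_b=(y_b-y)_+$ and $W_a=(y-y_a)_+$. Then

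$$W_a+W_b\ge2\delta,\qquad W_b=y_b-y+\varepsilon^N\beta_b\le y_b-y+C\varepsilon.$$

Since $Ay_b\in L^\infty(\Omega)$, we have $|E(y_b|_\Gamma)-y_b|\le Cd$. For $z\in\Sigma_b$, we know that $y(z)=y_b(z)$ and $d(z)\ge c\varepsilon$. Therefore

$$EW_b(z)\le Cd(z),\qquad\text{and hence}\qquad\int_\Gamma\frac{W_b(\eta)}{|z-\eta|^N}\,ds\le C. \tag{3.7}$$

Let also $z'\in\Sigma_a$, and put $\ell=d(z)+|z-z'|$. Consider the surface ball of radius $\ell$ around a boundary point nearest to $z$. Its area is at least $c\ell^m$, and its points are within distance $2\ell$ of both $z$ and $z'$. Adding (3.7) to its counterpart for $W_a$ and $z'$, we obtain $\delta\ell^{m-N}\le C$. Thus there is $\ell_0>0$, independent of $\varepsilon$, with

$$d(z)+|z-z'|\ge2\ell_0\qquad\forall z\in\Sigma_b,\ z'\in\Sigma_a. \tag{3.8}$$

We may assume that $\{d\le\ell_0\}\subset U$.

*Step 3: The interior parts.* Let $0<r\le\ell_0$ and $z\in\Sigma_b$. If $d(z)\ge r$, then $E\nu_b(z)\le Cr^{-m}$ by (2.3) and (3.4).

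Suppose that $d(z)<r$. By (3.8), $|z-z'|\ge\ell_0$ for all $z'\in\Sigma_a$. For each $\eta\in\Gamma$, one of $K(z,\eta)$ and $K(z',\eta)$ is therefore at most $C$. Since both kernels have integral at most one, we infer

$$E\theta_a(z)=\int_{\Sigma_a}\int_\Gamma K(z,\eta)K(z',\eta)\,ds\,d\lambda_a(z')\le C.$$

Moreover, $W_b\ge2\delta$ wherever $\beta_a>0$. Hence (3.7) gives

$$E\beta_a(z)\le\frac M{2\delta}\,EW_b(z)\le CrM.$$

The level surface through $z$ lies in $\Omega_\varepsilon$, so (3.5) applies at $z$.

In both cases we have shown that

$$E\theta_b(z)\le E\nu_b(z)\le C\big(r^{-m}+rM+M^{1-1/q}\big).$$

Lemma 3.2 and (3.6) now give $M\le C(r^{-m}+rM+M^{1-1/q})$, with $C$ independent of $r$. We fix $r$ with $Cr\le1/2$, and the assertion follows. ∎

### 3.2. Passage to the limit $\varepsilon\to0$

**Theorem 3.1** (Optimal regularity). *Let Assumption 2.1 hold, with any $N\ge2$.*

*(i) We have $\bar y\in W^{2,p}(\Omega)$ and $\bar u\in W^{1,p}(\Gamma)$ for all $p<\infty$, and*

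$$|\bar u(\xi)-\bar u(\eta)|\le C|\xi-\eta|\big(1+\big|\log|\xi-\eta|\big|\big)\qquad\forall\xi,\eta\in\Gamma,\ \xi\ne\eta. \tag{3.9}$$

*(ii) Lagrange multipliers exist, and every pair of them satisfies $E^\star\mu_a,E^\star\mu_b\in L^\infty(\Gamma)$. In particular, $\mu_a|_\Gamma$ and $\mu_b|_\Gamma$ belong to $L^\infty(\Gamma)$, and the Carleson condition*

$$(\mu_a+\mu_b)\big(\bar\Omega\cap B_r(\xi)\big)\le Cr^{N-1}\qquad\forall\xi\in\Gamma,\ r>0 \tag{3.10}$$

*holds.*

*(iii) The trace $\bar y|_\Gamma$ belongs to $C^{1,1}(\Gamma)$.*

*Proof.* (i) By Lemma 3.3, the functions $\sigma_\varepsilon$ are bounded in $L^\infty(\Gamma)$. By (3.2), the states $y_\varepsilon$ are bounded in every $W^{2,p}(\Omega)$. Along a subsequence, $\sigma_\varepsilon$ converges weakly-$*$ to some $\sigma$, and $y_\varepsilon$ converges in $C^1(\bar\Omega)$. In particular, $u_\varepsilon$ converges uniformly. The limit is admissible for $(P)$, and it equals $\bar u$ because $f(u_\varepsilon)\le f(\bar u)$. Thus $\bar u=-\Lambda^{-1}\sigma$ with $\sigma\in L^\infty(\Gamma)$, which proves (i).

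(ii) By (3.3), the measures of the auxiliary problems converge weakly-$*$ along a further subsequence. Their supports lie in $\{y_\varepsilon\le y_a\}$ and $\{y_\varepsilon\ge y_b\}$, respectively. Hence the limits are supported in $\mathcal A_a$ and $\mathcal A_b$, and they satisfy (2.5).

Now let $\mu_a,\mu_b$ be arbitrary multipliers, and put $\nu_i=E^\star\mu_i$. By (2.6), $\nu_b-\nu_a\in L^\infty(\Gamma)$. By (2.3), $\nu_i$ is a locally bounded function on $\Gamma\setminus\mathcal A_i$. These two open sets cover $\Gamma$, so both $\nu_a$ and $\nu_b$ are bounded. Finally, (2.4) gives

$$c\,\mu_i\big(\bar\Omega\cap B_r(\xi)\big)\le\int_{\Gamma\cap B_{3r}(\xi)}\nu_i\,ds\le Cr^{N-1}.$$

(iii) Put $w=y_b-\bar y\ge0$ and $W=w|_\Gamma$. By (3.1), $\partial_t^2w\in L^\infty(U)$. Since $w\in C^1(\bar\Omega)$, it follows that

$$|w(x,t')-w(x,t)-(t'-t)\partial_tw(x,t)|\le C(t'-t)^2\quad\text{in }U. \tag{3.11}$$

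At interior points of $\mathcal A_b$, both $w$ and $\partial_tw$ vanish. Consequently,

$$W(x)\le Ct^2\qquad\forall(x,t)\in\mathcal A_b\cap U. \tag{3.12}$$

The function $\varphi=\bar y|_\Gamma$ belongs to $W^{2,q}(\Gamma)$. By (2.6) and (3.1),

$$L\varphi-\alpha^{-1}(\nu_b-\nu_a)\in C^{0,\gamma}(\Gamma).$$

Almost everywhere on $\Gamma\cap\mathcal A_i$, the second derivatives of $\varphi$ agree with those of $y_i|_\Gamma$. It remains to bound them at a point $\xi\in\Gamma$ with $r=\operatorname{dist}(\xi,\mathcal A_a\cup\mathcal A_b)>0$.

By (2.3) and (ii), $|\nabla\nu_i|\le C/r$ on $\Gamma\cap B_{r/2}(\xi)$. If $r$ exceeds a fixed small constant, the Schauder estimate gives the desired bound directly.

Otherwise, we may assume by symmetry that a nearest active point $(x,t)$ belongs to $\mathcal A_b$. Then $|x-\xi|\le Cr$, and $W(x)\le Cr^2$ by (3.12). Since $W\ge0$ and $|LW|\le C$, Harnack's inequality gives $W\le Cr^2$ on $\Gamma\cap B_r(\xi)$. In a chart, let $l$ be the affine Taylor polynomial of $y_b|_\Gamma$ at $\xi$. On $\Gamma\cap B_{r/2}(\xi)$ we have

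$$|\varphi-l|\le Cr^2,\qquad|L(\varphi-l)|\le C,\qquad[L(\varphi-l)]_{C^{0,\gamma}}\le Cr^{-\gamma}.$$

The scaled interior Schauder estimate yields $|D^2\varphi(\xi)|\le C$. ∎

**Remark 3.1.** Inside $\Omega$, the multipliers have no additional regularity. Let $\mu\ge0$ be any measure on $\Omega$ with $E^\star\mu\in C^\infty(\Gamma)$. Set $u=-\alpha^{-1}\Lambda^{-1}E^\star\mu$ and $y_d=y_b=Gu$, and let $y_a$ be a sufficiently negative constant. Then $u-1$ is a Slater point, and $u$ is optimal with multipliers $\mu_a=0$, $\mu_b=\mu$. This covers all compactly supported measures. It also covers sums of Dirac masses accumulating at $\Gamma$, if their weights decrease fast enough.

## 4. Singularities of the optimal control

**Assumption 4.1.** In addition to Assumption 2.1, $y_a,y_b\in C^{2,\gamma}(\bar\Omega)$.

We fix a pair of multipliers, and $\sigma\in L^\infty(\Gamma)$ is the function in (2.6). A smooth chart $x\in\bar B_{r_0}\subset\mathbb R^m$ of $\Gamma$ is called *normalized at* $\xi$ if $\xi$ corresponds to $0$ and the principal part of $L$ at $0$ is $\Delta$. For $A=-\Delta+c_0$, the orthogonal projection onto the tangent plane is such a chart. We work in a normalized chart with $r_0$ small, and we write $\hat x=x/|x|$. Constants may now depend on $\xi$.

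### 4.1. Expansion of the control

Let $\Phi_k$ be the fundamental solution of $-\Delta$ in $\mathbb R^k$. Define

$$V(r)=\kappa\int_{r<|\eta|<r_0}\sigma(\eta)\frac{\eta}{|\eta|^N}\,d\eta,\qquad\kappa=\frac2{|\mathbb S^{N-1}|}.$$

Radial terms in $\sigma$ do not contribute to $V$. Since $|\mathbb S^{N-1}|$ is $2\pi$ times the volume of the unit ball of $\mathbb R^{N-2}$, every unit vector $e\in\mathbb R^m$ satisfies

$$\kappa\int_{\{r<|\eta|<r',\ e\cdot\eta>0\}}\frac\eta{|\eta|^N}\,d\eta=\frac e\pi\log\frac{r'}r. \tag{4.1}$$

**Lemma 4.1.** *There is a vector $v_0\in\mathbb R^m$ such that*

$$\bar u(x)=\bar u(0)+\big(v_0-V(|x|)\big)\cdot x+O(|x|). \tag{4.2}$$

*If $\sigma(r\,\cdot)$ converges locally weakly-$*$ to a constant as $r\to0$, then the remainder is $o(|x|)$.*

*Proof.* The principal symbol of $\Lambda^{-1}$ at $\eta$ is $|B(\eta)^{-1}\zeta|^{-1}$, with a smooth positive definite matrix $B$ and $B(0)=I$. It corresponds to the kernel

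$$k(\eta;h)=2\det B(\eta)\,\Phi_N\big((B(\eta)h,0)\big).$$

Operators of order $-2$ map $L^\infty$ into $C^1$. Hence, near $0$, the function $-\bar u$ differs by a $C^1$ function from

$$Z(x)=\int_{B_{r_0}}k(\eta;x-\eta)\sigma(\eta)\,d\eta.$$

Put $r=|x|$. The substitution $\eta=r\zeta$ gives, also in the logarithmic case $N=2$,

$$Z(x)-Z(0)=x\cdot\int_{r<|\eta|<r_0}\nabla_hk(\eta;-\eta)\sigma(\eta)\,d\eta+r\int_{|\zeta|<r_0/r}R(r\zeta;\hat x,\zeta)\sigma(r\zeta)\,d\zeta,$$

where

$$R(\eta;\hat x,\zeta)=k(\eta;\hat x-\zeta)-k(\eta;-\zeta)-\chi_{\{|\zeta|>1\}}\,\hat x\cdot\nabla_hk(\eta;-\zeta).$$

We have $\nabla_hk(\eta;-\eta)=\kappa\eta|\eta|^{-N}+O(|\eta|^{1-m})$, and the error term is integrable. Thus the first integral is $V(r)$ plus a convergent vector.

Both $R$ and $\nabla_\eta R$ are $O(|\zeta|^{-m-1})$ for $|\zeta|>2$. In $\{|\zeta|\le2\}$ they have only the integrable singularities of $\Phi_N$ at $\zeta=0$ and $\zeta=\hat x$. Hence the second integral is bounded, which proves (4.2).

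The same bounds show that the kernel of the second integral tends to $R(0;\hat x,\cdot)$ in $L^1(\mathbb R^m)$, uniformly in $\hat x$. These limit kernels form a compact subset of $L^1(\mathbb R^m)$. For the last assertion, it therefore suffices to check that they have integral zero.

The function $F(x)=\int_{B_1}k(0;x-\zeta)\,d\zeta$ is smooth and even near $0$, and the last term of $R$ is odd in $\zeta$. Consequently,

$$\int_{B_\ell}R(0;\hat x,\zeta)\,d\zeta=\ell\big(F(\hat x/\ell)-F(0)\big)\to0\qquad\text{as }\ell\to\infty.$$

This completes the proof. ∎

### 4.2. Blow-ups at boundary contact points

Let $\xi\in\Gamma\cap\mathcal A_b$. As before, put $w=y_b-\bar y$ and $W=w|_\Gamma$. Then $W\in C^{1,1}$, $W\ge0$, and $W(0)=|\nabla W(0)|=0$. Set

$$\mu=\mu_b/\alpha,\qquad\nu=E^\star\mu,\qquad\theta(x)=\int_\Omega K(z,x)\,d\mu(z).$$

Thus $\nu\ge\theta$ a.e., with equality on $\{W>0\}$. By (2.6) and (3.1),

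$$LW=g-\nu,\qquad g:=Ly_b-\rho-\alpha^{-1}E^\star(\bar y-y_d-\mu_a). \tag{4.3}$$

The functions $g$ and $\sigma-\nu$ are of class $C^{0,\gamma}$ near $0$. Since $|LW-\Delta W|\le C|x|$, there is a constant $\sigma_0$ with

$$\Delta W=g(0)-\nu+O(|x|^\gamma),\qquad\sigma=\sigma_0-\Delta W+O(|x|^\gamma)\quad\text{a.e.} \tag{4.4}$$

The next lemma controls the influence of the interior contact points.

**Lemma 4.2.** *The number $g_0=g(0)-\theta(0)$ is finite, and we can write*

$$\Delta W(x)=g^*(|x|)-\phi(x),\qquad\lim_{r\to0}g^*(r)=g_0.$$

*There is a function $\tau\ge0$ with $\tau(r)\to0$ as $r\to0$ and $\int_0^{r_0}\tau(r)\,dr/r<\infty$ such that, for every $a>0$,*

$$\phi\ge-C\tau(|x|)\ \text{ a.e.},\qquad|\phi|\le C_a\tau(|x|)\ \text{ a.e. on }\{W\ge a|x|^2\}. \tag{4.5}$$

*Proof.* By Fatou's lemma, $\theta(0)\le\|\nu\|_{L^\infty(\Gamma)}$. Hence $d\hat\mu=K(z,\xi)\,d\mu$ is a finite measure on $\Omega$. Let $C_1\ge1$ be a Lipschitz constant of the parametrization of $\Gamma$, and put $\mathcal F_r=\{z\in\Omega:|z-\xi|>2C_1r\}$. Define

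$$g^*(r)=g(0)-\hat\mu(\mathcal F_r),\qquad\tau(r)=r^\gamma+\int_\Omega\min\Big(\frac r{|z-\xi|},\frac{|z-\xi|}r\Big)\,d\hat\mu(z).$$

The stated properties of $g^*$ and $\tau$ follow from dominated convergence and Fubini's theorem.

Let $|x|=r$. By (4.4), $\phi(x)=\nu(x)-\hat\mu(\mathcal F_r)+O(r^\gamma)$. The gradient bound in (2.3) gives

$$\Big|\int_{\mathcal F_r}K(z,x)\,d\mu-\hat\mu(\mathcal F_r)\Big|\le C\int_{\mathcal F_r}\frac r{|z-\xi|}\,d\hat\mu\le C\tau(r).$$

The remaining part of $\nu(x)$ is nonnegative. This proves the first inequality in (4.5).

Suppose that $W(x)\ge ar^2$. If a point $(x',t')\in\mathcal A_b$ has distance $\ell\le r$ from the boundary point $x$, then (3.12) and $|\nabla W(x'')|\le C|x''|$ yield

$$ar^2\le W(x')+Cr\ell\le Cr\ell.$$

Thus $x$ has distance at least $c_ar$ from $\mathcal A_b$. By (2.3),

$$K(z,x)\le C_a\big(|z-\xi|/r\big)^NK(z,\xi)\qquad\forall z\in\Omega\cap\mathcal A_b.$$

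Hence $\Omega\setminus\mathcal F_r$ contributes at most $C_a\tau(r)$ to $\theta(x)=\nu(x)$. This proves the second inequality. ∎

A *blow-up* of $W$ at $0$ is a $C^1_{loc}$ limit of $W_r=r^{-2}W(r\,\cdot)$ along a sequence $r\to0$. Every such sequence has a subsequence for which the limit exists. We need three facts on the classical obstacle problem. They are elementary if $m=1$.

**(O1)** Let $W\ge0$ be of class $C^{1,1}$ in a ball, with $LW\ge c>0$ on $\{W>0\}$. Then $\sup_{B_r(x_0)}W\ge c'r^2$ for all interior balls centered in $\overline{\{W>0\}}$. For $L=\Delta$, one can take $c'=c/(2m)$. See [2, 7].

**(O2)** Let $W_0\ge0$ have bounded second derivatives on $\mathbb R^m$, let $\Delta W_0=g_0\chi_{\{W_0>0\}}$ with $g_0>0$, and let $0\in\partial\{W_0>0\}$. Then $W_0$ is convex. Each of its blow-ups at $0$ is either a quadratic form with Laplacian $g_0$ or a *half-space solution* $\frac{g_0}2(e\cdot x)_+^2$ with $|e|=1$. See [2].

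**(O3)** Let $W\ge0$ solve $LW=\tilde g\chi_{\{W>0\}}$ near $0$ with a Hölder continuous $\tilde g>0$. Suppose that one blow-up at $0$ is a half-space solution with direction $e$. Then, near $0$, the set $\partial\{W>0\}$ is a $C^{1,\beta}$ hypersurface for some $\beta>0$. Its normal at $0$ is $e$, the set $\{W>0\}$ is the side into which $e$ points, and each point of the hypersurface has a half-space blow-up. See [7, Theorems 1.1 and 4.12]. These apply because a smooth positive multiple of $L$ is in divergence form.

**Lemma 4.3.** *Exactly one of the following alternatives holds.*

*(a) Every blow-up of $W$ at $0$ is zero.*

*(b) $g_0>0$, and every blow-up is a quadratic form with Laplacian $g_0$.*

*(c) $g_0>0$, and some blow-up is a half-space solution.*

*Proof.* Let $\mathcal B$ be the set of blow-ups. It is closed under rescaling and under locally uniform limits. By (4.5), each $W_0\in\mathcal B$ satisfies

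$$W_0\ge0,\qquad W_0(0)=0,\qquad\Delta W_0=g_0\chi_{\{W_0>0\}}.$$

If $g_0\le0$, then $W_0$ is superharmonic and attains its minimum. Hence (a) holds.

Let $g_0>0$, and suppose first that $0\in\mathcal B$. Put $F(r)=\sup_{B_1}W_r$ and $a_0=g_0/(16m)$. By (O1), every $W_0\in\mathcal B$ with $\sup_{B_1}W_0\le a_0$ vanishes in $B_{1/2}$. By compactness, for every $a>0$ and all sufficiently small $r$,

$$F(r)\le a_0\quad\Longrightarrow\quad F(r/2)\le a.$$

Since $0\in\mathcal B$, the premise holds for arbitrarily small $r$. Iterating first with $a=a_0$, and then taking $a$ arbitrary, we obtain $F(2^{-k}r)\to0$. This implies (a).

Now suppose that $0\notin\mathcal B$, and let $W_0\in\mathcal B$. The blow-ups of $W_0$ belong to $\mathcal B$, so $0\in\partial\{W_0>0\}$. If $\{W_0=0\}$ is a null set, then $\Delta W_0=g_0$, and $W_0$ is a quadratic form by Liouville's theorem. Otherwise, the convex set $\{W_0=0\}$ has interior points. A blow-up of $W_0$ at $0$ then vanishes on an open cone, so it is a half-space solution by (O2). Thus (b) or (c) holds. ∎

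**Lemma 4.4.** *In case (b), $\int_{B_{r_0}}|\phi(x)|\,|x|^{-m}\,dx<\infty$.*

*Proof.* Let $Q(r)$ be the trace-free part of the mean value of $D^2W$ over $B_r$. It is bounded and locally Lipschitz in $r>0$. Denote the mean value over $\partial B_r$ by $\langle\cdot\rangle_r$. We claim that

$$rQ'(r)=\big\langle\Delta W\,(m\,\hat x\otimes\hat x-I)\big\rangle_r\qquad\text{for a.e. small }r. \tag{4.6}$$

For $m=1$, both sides vanish. For $m\ge2$, we cut off $W$ away from $0$ and write $W=-\Phi_m*\Delta W$. The convolution of $\Phi_m$ with $\chi_{B_r}/|B_r|$ is of class $C^{1,1}$. It equals $\Phi_m$ outside $B_r$, and its Hessian is a multiple of $I$ inside. Therefore

$$Q(r)=-\int_{|x|>r}\frac{m\,\hat x\otimes\hat x-I}{|\mathbb S^{m-1}|\,|x|^m}\,\Delta W\,dx,$$

which gives (4.6).

Put $\psi(x)=-m\,Q(|x|)\hat x\cdot\hat x$. This function is bounded and has mean value zero on each sphere. Hence (4.6) and Lemma 4.2 imply

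$$\frac r2\frac d{dr}|Q(r)|^2=\langle\phi\psi\rangle_r, \tag{4.7}$$

where $|Q|$ is the Frobenius norm.

If $W_{r_k}\to\frac12Dx\cdot x$, then $Q(r_k)\to D-\frac{g_0}mI$. By (b) and compactness,

$$\psi(x)=g_0-2m\frac{W(x)}{|x|^2}+o(1)\qquad\text{as }x\to0.$$

For small $x$, we thus have $\psi\ge g_0/2$ wherever $W\le g_0|x|^2/(8m)$. At all other points, $|\phi|\le C\tau$ by (4.5). Since also $\phi\ge-C\tau$, we conclude that

$$\phi\psi\ge\frac{g_0}2|\phi|-C\tau(|x|)\qquad\text{a.e. near }0.$$

We insert this into (4.7) and integrate with respect to $dr/r$. The assertion follows because $Q$ is bounded and $\tau(r)/r$ is integrable. ∎

### 4.3. Classification

Let $\mathcal R_b$ be the set of points of $\Gamma\cap\mathcal A_b$ at which (c) holds. Define $\mathcal R_a$ in the same way with $w=\bar y-y_a$, and put $\mathcal R=\mathcal R_a\cup\mathcal R_b$.

**Theorem 4.1** (Singularities of the control). *Let Assumption 4.1 hold, with any $N\ge2$.*

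*(i) The control $\bar u$ is differentiable at $\xi\in\Gamma$ if and only if $\xi\notin\mathcal R$.*

*(ii) The set $\mathcal R$ is a possibly empty $C^1$ submanifold of $\Gamma$ of dimension $N-2$. For $N=2$, it consists of isolated points.*

*(iii) Near $\xi\in\mathcal R_b$, the active set $\mathcal A_b$ is contained in $\Gamma$ and is one closed side of $\mathcal R_b$. There, $\mu_b=j\chi_{\mathcal A_b}\,ds$ with a Hölder continuous function $j>0$. In a chart normalized at $\xi$,*

$$\bar u(x)=\bar u(0)+\frac{j(\xi)}{\pi\alpha}\,(e\cdot x)\log\frac1{|x|}+O(|x|), \tag{4.8}$$

*where $e$ is the unit normal of $\mathcal R_b$ pointing into the inactive side. The same holds for $\mathcal R_a$ and $\mu_a$, with the opposite sign of the logarithmic term.*

*Proof.* Near an inactive point, $\sigma$ is Hölder continuous, and Lemma 4.1 shows that $\bar u$ is differentiable. By symmetry, it remains to consider $\xi\in\Gamma\cap\mathcal A_b$. Put

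$$b=\bar u-\partial_ny_b=\omega\,\partial_tw|_\Gamma.$$

Since $\partial_ny_b\in C^1(\Gamma)$, Lemma 4.1 also holds for $b$, with some vector $v_1$ in place of $v_0$.

By (3.11), $0\le W(x)+t\,b(x)/\omega(x)+Ct^2$ for $0\le t\le t_0$. We choose $t=\sqrt{W(x)}$, or let $t\to0$ if $W(x)=0$. This gives

$$b\ge-C\sqrt W\qquad\text{near }0. \tag{4.9}$$

In particular, $b(0)\ge0$.

If $b(0)>0$, then $\partial_tw>0$ near $\xi$. Hence a neighborhood of $\xi$ contains no point of $\Omega\cap\mathcal A_b$, and $\tilde g=g-\theta$ is of class $C^{0,\gamma}$ there, with $\tilde g(0)=g_0$. Since $LW=0$ a.e. on $\{W=0\}$, equation (4.3) yields

$$LW=\tilde g\chi_{\{W>0\}},\qquad0\le\mu=\tilde g\chi_{\{W=0\}}\,ds\qquad\text{near }\xi,\ \text{ if }b(0)>0. \tag{4.10}$$

We now go through the alternatives of Lemma 4.3. In cases (a) and (b), $\Delta W_r$ converges locally weakly-$*$ to a constant. By (4.4), so does $\sigma(r\,\cdot)$. In these two cases, Lemma 4.1 therefore gives differentiability as soon as $V(r)$ converges.

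*Case (a).* Suppose that $b(0)=0$. Since $W=o(|x|^2)$, Lemma 4.1 and (4.9) give

$$(v_1-V(r))\cdot x\ge-o(r)\qquad\text{for all }|x|=r.$$

Choosing $x$ opposite to $v_1-V(r)$, we see that $V(r)\to v_1$.

Suppose that $b(0)>0$. If $g_0\le0$, then (4.10) implies $0\le\tilde g\chi_{\{W=0\}}\le C|x|^\gamma$ a.e. If $g_0>0$, then (O1) and (a) force $W=0$ near $0$. In both situations, $\sigma$ is a constant plus $O(|x|^\gamma)$. Hence $V(r)$ converges.

*Case (b).* By (4.4) and Lemma 4.2, $\sigma=\sigma_0-g^*(|x|)+\phi+O(|x|^\gamma)$. The radial terms do not contribute to $V$. Thus $V(r)$ converges by Lemma 4.4.

*Case (c).* Let $W_{r_k}\to\frac{g_0}2(e\cdot x)_+^2$. For every $\ell>1$, (4.4) and (4.1) give

$$V(r_k)-V(\ell r_k)\to-\frac{g_0}\pi\,e\log\ell.$$

Hence $V$ is unbounded. If $b(0)$ were zero, (4.9) would give $b\ge-C|x|$, and the expansion (4.2) for $b$ would show that $V$ is bounded. Therefore $b(0)>0$.

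Now (4.10) holds with $\tilde g>0$ near $0$, and (O3) applies. It shows that $\mathcal R_b$ coincides near $\xi$ with the $C^{1,\beta}$ hypersurface $\partial\{W>0\}$. This proves (ii) and the first two assertions of (iii), with $j=\alpha\tilde g$.

The sets $\{W>0\}$ and $\{e\cdot x>0\}$ differ only within $\{|e\cdot x|\le C|x|^{1+\beta}\}$, and $|x|^{-m}$ is integrable over this set near $0$. By (4.4), (4.10), and (4.1),

$$V(r)=-\frac{g_0}\pi\,e\log\frac1r+O(1).$$

Inserting this into (4.2) proves (4.8). In particular, $\bar u$ is not differentiable at $\xi$, which completes the proof of (i). ∎

The theorem does not assert that $\mathcal R$ is closed, or that the derivative of $\bar u$ is continuous on $\Gamma\setminus\mathcal R$. It has the following consequence for the source representation of [16, 17].

**Corollary 4.1.** *Let Assumption 4.1 hold, and let $\mathcal R\ne\emptyset$. Then $\bar u$ has no modulus of continuity of order $o(r|\log r|)$, and $\bar y|_\Gamma\notin C^2(\Gamma)$. Moreover, $\bar u\notin H^{3/2}(\Gamma)$. Consequently, $\bar u\notin S^\star(L^2(\Omega))$, and $S^\star v_k\to\bar u$ in $L^2(\Gamma)$ implies $\|v_k\|_{L^2(\Omega)}\to\infty$.*

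*Proof.* The first two assertions follow from (4.8) and (4.10). Near a point of $\mathcal R$, the values of $\sigma=-\Lambda\bar u$ on the two sides of a $C^1$ hypersurface differ by at least a positive constant. The integral of $|x-x'|^{-m-1}$ over pairs of points on opposite sides diverges. Hence $\sigma\notin H^{1/2}(\Gamma)$, and $\bar u\notin H^{3/2}(\Gamma)$.

On the other hand, $S^\star v$ is the trace of an $H^2$ solution of a Neumann problem, so it belongs to $H^{3/2}(\Gamma)$. A bounded subsequence of $\{v_k\}$ would have a weak cluster point $v$ with $S^\star v=\bar u$, which is impossible. ∎

## 5. An example

We finally show that the singularity (4.8) occurs on every smooth domain and persists under perturbations of the desired state.

**Theorem 5.1.** *Let $\Omega$, $A$, and $q$ be as in Assumption 2.1, and let $\alpha>0$. There are constant bounds $y_a<0<y_b$ and a nonempty open set of desired states in $L^q(\Omega)$ for which $\mathcal R\ne\emptyset$. In particular, $y_d$ can be chosen to be a polynomial.*

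*Proof.* We first construct a problem with a known solution. Choose $h\in C^\infty(\Gamma)$ that attains $0$ as a regular value, and define

$$W=\tfrac12h_+^2,\qquad\bar y=E(1-W),\qquad\bar u=\Lambda(1-W),\qquad y_b=1.$$

Let $y_a$ be a constant with $y_a<\min(0,\min\bar y)$. Then $u_0=0$ is a Slater point, and $\bar u$ is admissible by the maximum principle.

Since $W\in C^{1,1}(\Gamma)$, we have $\sigma=-\Lambda\bar u\in L^q(\Gamma)$. The smooth function $j_0=\frac12L(h^2)-hLh$ is nonnegative, and it is positive on $\{h=0\}$. By Lemma 3.1,

$$\sigma=-LW-\rho=j_0\chi_{\{h\le0\}}-(g+\rho),\qquad g:=j_0+h_+Lh.$$

Since $g+\rho\in W^{1-1/q,q}(\Gamma)$, there is $y_d\in L^q(\Omega)$ with $E^\star(\bar y-y_d)=-\alpha(g+\rho)$. Then (2.6) holds with $\mu_a=0$ and $\mu_b=\alpha j_0\chi_{\{h\le0\}}\,ds$. This density is bounded, so (2.5) extends to all $v\in L^2(\Gamma)$. By convexity, $\bar u$ is optimal.

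Now let $y_d^k\to y_d$ in $L^q(\Omega)$, with optimal pairs $(u_k,y_k)$. It suffices to show that $\mathcal R\ne\emptyset$ for all large $k$.

By strong convexity, $u_k\to\bar u$ in $L^2(\Gamma)$. By the uniformity in Lemma 3.3, the functions $\sigma_k=-\Lambda u_k$ are bounded in $L^\infty(\Gamma)$, so they converge weakly-$*$ to $\sigma$. Lemma 3.1 and compact embedding give $y_k\to\bar y$ and $\rho_k\to\rho$ uniformly. Thus the lower bound is inactive for large $k$. The upper bound is inactive in $\Omega$ by the strong maximum principle, because $c_0\not\equiv0$. Hence (4.3) shows that $W_k=1-y_k|_\Gamma$ satisfies

$$LW_k=g_k\chi_{\{W_k>0\}},\qquad g_k=-\rho_k-\alpha^{-1}E^\star(y_k-y_d^k)\to g\ \text{ uniformly}.$$

Take a coordinate ball $B$, centered at a zero of $h$, in which $g_k\ge c>0$ for large $k$. Fix two small closed balls $B^-\subset B\cap\{h<0\}$ and $B^+\subset B\cap\{h>0\}$ of equal radius. For large $k$, uniform convergence gives $W_k>0$ on $B^+$. Together with (O1), it also shows that $B^-$ does not meet $\overline{\{W_k>0\}}$.

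Translate $B^-$ towards $B^+$ until it first touches $\overline{\{W_k>0\}}$. At a touching point, every blow-up of $W_k$ vanishes on a half-space and is nonzero by (O1). This excludes alternatives (a) and (b) of Lemma 4.3, so the point belongs to $\mathcal R$. The last assertion follows from the density of polynomials in $L^q(\Omega)$. ∎

## REFERENCES

[1] J. Andersson, E. Lindgren, and H. Shahgholian. Optimal regularity for the no-sign obstacle problem. *Comm. Pure Appl. Math.*, 66:245–262, 2013.

[2] L. A. Caffarelli. The obstacle problem revisited. *J. Fourier Anal. Appl.*, 4:383–402, 1998.

[3] L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 6:151–184, 1979.

[4] E. Casas. Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.*, 31:993–1006, 1993.

[5] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20:803–822, 2014.

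[6] K. L. Chung and Z. Zhao. *From Brownian Motion to Schrödinger's Equation*. Springer, Berlin, 1995.

[7] M. Focardi, M. S. Gelli, and E. Spadaro. Monotonicity formulas for obstacle problems with Lipschitz coefficients. *Calc. Var. Partial Differential Equations*, 54:1547–1573, 2015. Theorem numbers refer to arXiv:1306.2127.

[8] J. Frehse. On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.*, 9:91–103, 1973.

[9] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin, 2001.

[10] W. Gong and Z. Tan. A new finite element method for elliptic optimal control problems with pointwise state constraints in energy spaces. arXiv:2306.03246, 2023.

[11] H. Hueber and M. Sieveking. Uniform bounds for quotients of Green functions on $C^{1,1}$-domains. *Ann. Inst. Fourier*, 32:105–117, 1982.

[12] K. Krumbiegel, C. Meyer, and A. Rösch. A priori error analysis for linear quadratic elliptic Neumann boundary control problems with control and state constraints. *SIAM J. Control Optim.*, 48:5108–5142, 2010.

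[13] R. Monneau. On the number of singularities for the obstacle problem in two dimensions. *J. Geom. Anal.*, 13:359–389, 2003.

[14] A. Schiela. State constrained optimal control problems with states of low regularity. *SIAM J. Control Optim.*, 48:2407–2432, 2009.

[15] M. E. Taylor. *Partial Differential Equations I–III*. Second edition, Springer, New York, 2011.

[16] F. Tröltzsch and I. Yousept. A regularization method for the numerical solution of elliptic boundary control problems with pointwise state constraints. *Comput. Optim. Appl.*, 42:43–66, 2009.

[17] F. Tröltzsch and I. Yousept. Source representation strategy for optimal boundary control problems with state constraints. *Z. Anal. Anwend.*, 28:189–203, 2009.

[18] T. Ugaheri. On the general potential and capacity. *Japan. J. Math.*, 20:37–43, 1950.
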